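# Fixed Assignment Versus Random Assignment in Multilevel Splitting: Exponential Variance Reversals for Arbitrarily Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel splitting estimates a small reach probability by copying the successful particles at each of $m$ levels until there are $N$ again. Ma and Blom (2022) showed that, at a single level, fixed assignment splitting is no noisier than residual multinomial splitting, which is no noisier than multinomial splitting. They stated the same order for the variance of the final estimate. This paper disproves that statement and shows that no other order can replace it. For all sufficiently large $N$ and all $m\ge 24$, each of the six orders occurs, with ratios exponential in $m$ at a rate independent of $N$. For such $N$ and $m$, every exchangeable rule that uses only $N$, the level and the number of successful particles loses an exponential factor on some problem. Among the three rules, the ratio is never more than exponential. The examples use scalar Brownian motion with time-dependent level sets, chosen according to $N$ and $m$.

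**Keywords** Multilevel splitting · Fixed assignment · Interacting particles · Non-asymptotic variance · Lower bound

## 1 Introduction

Safety verification often requires the probability that a diffusion reaches an unsafe set. When this probability is small, the Interacting Particle System (IPS) of Cérou et al. (2006) estimates it by moving $N$ particles through $m$ nested sets and replacing failed particles by copies of successful ones. Four rules for making the copies are common: multinomial resampling (MR), multinomial splitting (MS), residual multinomial splitting (RMS) and fixed assignment splitting (FAS).

Most comparisons of such rules concern either one resampling step (Douc et al. 2005; Gerber et al. 2019), or a fixed model as $N\to\infty$ (Chopin 2004; Webber 2019). Garvels (2000) compared FAS with MR under an independence assumption. For finite $N$, Cérou et al. (2011) gave an exact second moment formula under MR. The closest work is Ma and Blom (2022). They computed and ordered the one-level conditional variances of the four rules. Their Theorem 4 states that the variances of the final estimate satisfy

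$$V_{FAS}\le V_{RMS}\le V_{MS}\le V_{MR}. \tag{1}$$

Its proof establishes a comparison for the last splitting step and then applies it to the earlier steps. However, changing an early step also changes the law of the later populations, and that effect is not controlled.

The objective of this paper is to determine how far a statement like (1) can hold for FAS, RMS and MS. One might expect any failure to fade uniformly as $N$ grows, or to disappear under a better rule. We prove that neither happens. For all sufficiently large $N$:

- Each of the three rules can have $1.09^{\lfloor m/7\rfloor}$ times the variance of any other, and for $m\ge24$ all six orders occur. Thus the first two inequalities in (1) are false. We do not examine the third.
- Every exchangeable rule that uses only $N$, the level and the number of successful particles is exponentially worse than FAS or MS on some problem.
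- No ratio among the three rules exceeds $(2N/(N-1))^{m-1}$. Hence the worst ratios are $e^{\Theta(m)}$, uniformly in $N$.
- With $O(\log^2N)$ levels, all of conditional probability close to $1/10$, the relative variance can tend to zero under MS and to infinity under FAS.

The problems constructed depend on $N$, so there is no conflict with fixed-model asymptotics. The reversal also differs from the known example against systematic resampling (Douc et al. 2005), where the one-step comparison already fails. Here FAS is optimal among exchangeable rules at every single step.

Section 2 specifies the IPS and the splitting rules. Section 3 characterizes second moments, with derivations in Appendix A. Section 4 compares the variances. Section 5 gives the example with nearly equal level probabilities, and Section 6 concludes.

## 2 IPS based Reach Probability Estimation

### 2.1 Reach Probability and Level Chains

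Let $\{x_t\}$ be a continuous strong Markov process, let $D_m\subset\dots\subset D_1$ be closed sets, and let $\tau_k$ be the hitting time of $D_k$. The reach probability is $\gamma=P(\tau_m<T)=\prod_k\gamma_k$, where $\gamma_k=P(\tau_k<T\mid\tau_{k-1}<T)$ and $\tau_0=0$.

The IPS depends only on the Markov sequence $(\tau_k,x_{\tau_k})$, killed when $\tau_k\ge T$. We therefore work with a *level chain*. This consists of state spaces $E_0=\{o\},E_1,\dots,E_m$ and sub-Markov kernels $Q_k$ from $E_{k-1}$ to $E_k$. Missing mass means failure, and a random initial condition is absorbed into $Q_1$. Put $h_m=1$ and $h_{k-1}=Q_kh_k$, so that $\gamma=h_0(o)$.

### 2.2 IPS Algorithmic Steps and Splitting Rules

Fix $N\ge2$. A *rule* specifies, for each level $k$ and each $1\le S\le N$, an exchangeable law of nonnegative integers $(K_1,\dots,K_S)$ with sum $N$.

**Algorithm 1. IPS under a given rule**

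0. Initiation: Set $\xi_0^i=o$ for $i\le N$, and $Z_0=1$. Then repeat steps 1–3 for $k=1,\dots,m$.
1. Mutation: Move the $N$ particles $\xi_{k-1}^i$ independently by $Q_k$.
2. Selection: Let $\tilde\xi_k^1,\dots,\tilde\xi_k^{S_k}$ be the survivors. Set $s_k=S_k/N$ and $Z_k=Z_{k-1}s_k$. If $S_k=0$, set all later $S_j$ and $Z_j$ to zero and stop.
3. Splitting: Draw $(K_1,\dots,K_{S_k})$ afresh from the rule. Form $\xi_k^1,\dots,\xi_k^N$ by taking $K_i$ copies of $\tilde\xi_k^i$.

The output $Z_m$ is unbiased for $\gamma$. Its variance under rule $R$ is denoted by $V_R$.

Write $r=N\bmod S$. MR assigns all $N$ copies by uniform draws with replacement. MS gives each survivor one copy and draws the rest with replacement. RMS and FAS give each survivor $\lfloor N/S\rfloor$ copies and draw the remaining $r$ with and without replacement, respectively.

For any rule, exchangeability gives $\mathbb E K_1=N/S$ and a number $c=c_k(S)\in[0,N]$ such that

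$$\operatorname{Var}K_1=\frac{cN(S-1)}{S^2},\qquad \operatorname{Cov}(K_1,K_2)=-\frac{cN}{S^2}. \tag{2}$$

We set $c=0$ if $S=1$. For $S\ge2$, the multinomial and hypergeometric moments give, as in Ma and Blom (2022, Propositions 2–5),

$$c_{FAS}=\frac{r(S-r)}{N(S-1)}\ \le\ c_{RMS}=\frac rN\ \le\ c_{MS}=1-\frac SN\ \le\ c_{MR}=1. \tag{3}$$

Every rule has $c\ge c_{FAS}$, because rounding to the two nearest integers minimizes the variance of an integer variable with given mean. We call a rule *quiet* if $c_k(S)\le1-S/N$ for all $k$ and $S$. FAS, RMS and MS are quiet.

With $s=S/N$ and $\varphi=1-s+c(S-1)/N$, equation (2) becomes

$$\mathbb E[K_1K_2]=\frac{1-c/N}{s^2},\qquad \mathbb E[K_1(K_1-1)]=\frac{\varphi}{s^2}. \tag{4}$$

Since $K(K-1)\ge2(K-1)$ for every integer $K$,

$$\varphi\ge(1-s)\max(1,2s)\ \text{ for every rule},\qquad \varphi\le1-s^2\ \text{ for a quiet rule}. \tag{5}$$

Within a run, $c_k$ and $\varphi_k$ denote the values at $S=S_k$.

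### 2.3 Realization by Brownian Motion

A *Brownian problem* has $x_t=(t,W_t)$, where $W$ is a standard scalar Brownian motion, $T=1$, and nested compact sets $D_k\subset(0,1)\times\mathbb R$.

**Proposition 1:** *Given a level chain with finite state spaces, $N$ and $\eta>0$, there is a Brownian problem with the same number of levels such that, under every rule, the two laws of $(S_1,\dots,S_m)$ differ by at most $\eta$ in total variation.*

**Proof:** See Appendix A.

Since $0\le Z_k\le1$, the variances and the probabilities $P(\tau_k<T)=\mathbb EZ_k$ can be matched to any precision. It therefore suffices to construct finite chains that satisfy the desired inequalities strictly.

## 3 Second Moment Characterizations

### 3.1 IPS for an Arbitrary Level Chain

For bounded $F\ge0$ define

$$\Pi_k(F)=\frac1{N^2}\,\mathbb E\Big[Z_k^2\sum_{i\ne j}F(\xi_k^i,\xi_k^j)\Big].$$

On $E_{k-1}\times E_{k-1}$ define the nonnegative functions

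$$U_k(x,y)=(1-Q_k1(y))\,Q_k(h_k^2)(x),$$

$$\Lambda_kF(x,y)=\iint Q_k(x,dx')Q_k(y,dy')F(x',y')+\frac{1-Q_k1(y)}N\int Q_k(x,dx')F(x',x').$$

None of $U_k$, $\Lambda_k$ and $\Pi_0$ depends on the rule. The next result combines the standard martingale decomposition (Del Moral 2004) with a recursion for pairs of particles, in the spirit of Cérou et al. (2011).

**Proposition 2:** *(a) For every rule there are $v_k\ge0$ such that*

$$(N-1)V=\sum_{k=1}^m\Pi_{k-1}(U_k)+\sum_{k=1}^{m-1}v_k. \tag{6}$$

*For a quiet rule, $v_k\le\Pi_{k-1}(U_k)$.*

*(b) If $c\le1$ throughout, then $\Pi_k(F)\ge(1-1/N)\,\Pi_{k-1}(\Lambda_kF)$. For a quiet rule, $\Pi_k(F)\le2\,\Pi_{k-1}(\Lambda_kF)$.*

**Proof:** See Appendix A.

### 3.2 IPS for Chains Built from Blocks

Set $\varepsilon=N^{-16}$ and $\delta=10^{-3}$. A *block* of length $b$ is a level chain with *spine states* $z_0=o,z_1,\dots,z_b$ and some *ordinary states*. A particle at $z_{k-1}$ moves to $z_k$ with probability $\varepsilon$, and otherwise makes an *ordinary move*. Ordinary states never lead to the spine, and $E_b=\{z_b\}$.

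We use the three blocks in Table 1. A move that does not occur results in failure.

**Table 1** The blocks $\mathsf I$, $\mathsf L(p)$ and $\mathsf H(p)$

| Block | Level $k$ | Ordinary move from $z_{k-1}$ | Moves from ordinary states |
|---|---|---|---|
| $\mathsf I$ | 1 | fails | |
| $\mathsf L(p)$ | 1 | to $u$ with probability $p$ | |
| | 2 | to $\beta$ | $u$ fails |
| | 3 | fails | $\beta$ fails |
| $\mathsf H(p)$ | 1 | to $u$ with probability $p$ | |
| | 2 | to $\beta$ | $u\to\alpha$ with probability $1/N$ |
| | 3 | fails | $\beta\to\beta$; $\alpha\to\alpha$ with probability $\delta$ |
| | 4 | fails | $\beta\to\beta$; $\alpha$ fails |
| | 5 | to $\omega$ | $\beta$ fails |
| | 6 | fails | $\omega\to\omega$ |
| | 7 | fails | $\omega$ fails |

A *word* is a concatenation of blocks, in which the last state of each block is the first state of the next. For a block or a word, let $M_R$ be the second moment of the output under $R$.

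At the end of a block all survivors share one state, so the IPS restarts. Hence $M_R$ of a word is the product of the values of its blocks, each evaluated with the rule at the corresponding levels. The value of $\mathsf I$ does not depend on the rule.

A word of length $m$ has $\gamma=\varepsilon^m$. A nonzero output is at least $N^{-m}$, so $M_R\ge(\varepsilon/N)^m$. Therefore

$$(1-N^{-15})M_R\le V_R\le M_R. \tag{7}$$

To evaluate a block we use a *tagged IPS*, with law $P^*$. One particle is tagged and follows the spine. At each splitting step it is listed as survivor 1, and the law of the copy numbers is reweighted by the density $s_kK_1$. One of its copies keeps the tag. The other $J_k=K_1-1$ copies, its *twins*, make ordinary moves. All other particles move as usual.

This is a version of the conditional particle system of Andrieu et al. (2010). For the reweighted resampling step, see Chopin and Singh (2015) and Finke et al. (2026). The link with second moments was used by Andrieu et al. (2018).

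**Proposition 3:** *Uniformly over all rules and all blocks of length $b\le7$,*

$$M_R=\varepsilon^b\,\mathbb E^*Z_b\,\big(1+O(1/N)\big). \tag{8}$$

**Proof:** See Appendix A.

### 3.3 Evaluation of the Blocks

**Proposition 4:** *(a) For $\mathsf L(p)$ and every rule,*

$$N^2\,\mathbb E^*Z_3=\lambda(p)\triangleq1+\frac1N\mathbb E\big[(S-1)c_1(S)\big],\qquad S-1\sim\operatorname{Bin}(N-1,p). \tag{9}$$

*(b) Consider $\mathsf H(p_N)$ under rules $R_N$, along a sequence $N\to\infty$. Suppose that $p_N\to1/2$, that $\max_{k\le5,\,S}c_k(S)/N\to0$, and that under $P^*$ the variable $J_1$ converges in law to a finite variable $J$. Put $\nu=P(J=0)$ and $w_N=2\delta^{-1}N^3\,\mathbb E^*Z_7$. Then*

$$\liminf w_N\ge2-\nu-4\delta. \tag{10}$$

*If the rules are quiet, then also*

$$\limsup w_N\le2-\nu. \tag{11}$$

**Proof:** See Appendix A.

Part (b) is the source of the reversal. Levels 5–7 of $\mathsf H$ measure the twins created at level 4. Per unit of failed mass, their weight is $\varphi_4/(1-s_4)$. By (5), for every quiet rule this is close to 2 when almost all particles survive, and close to 1 when almost all fail. Which case occurs depends on whether the tagged particle had a twin at level 1. A noisier rule more often gives it none, and so has the smaller second moment.

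We apply Proposition 4 with $p^\pm=\frac12\pm N^{-1/3}$, writing $\mathsf L^\pm$ and $\mathsf H^\pm$ for the blocks. In both cases $s_1\to1/2$. With probability tending to one, $\lfloor N/S_1\rfloor$ equals 1 for $p^+$ and 2 for $p^-$.

Before reweighting, $K_1$ therefore converges to the constant 2 under FAS, and to $1+\operatorname{Poisson}(1)$ under MS. RMS has the limit of MS for $p^+$, and that of FAS for $p^-$. If $K$ denotes the limit, then $P^*(J_1=j)\to(j+1)P(K=j+1)/2$. Together with (3) and (9), this gives Table 2.

**Table 2** Values of $(\nu,\ \lim\lambda)$

| | FAS | RMS | MS |
|---|---|---|---|
| $p^+$ | $(0,\ 1)$ | $(1/(2e),\ 5/4)$ | $(1/(2e),\ 5/4)$ |
| $p^-$ | $(0,\ 1)$ | $(0,\ 1)$ | $(1/(2e),\ 5/4)$ |

## 4 Comparison of Variances

Theorem 1 shows that the three rules are not ordered. Theorem 2 extends the exponential loss to every rule in the sense of Section 2.2. Theorem 3 gives the upper bound. Throughout, $N_0$ is a sufficiently large absolute constant.

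**Theorem 1:** *Let $N\ge N_0$.*

*(a) For $m\ge7$ and distinct $R,R'\in\{FAS,RMS,MS\}$, some Brownian problem with $m$ levels has*

$$V_R\ge1.09^{\lfloor m/7\rfloor}\,V_{R'}>0. \tag{12}$$

*(b) For $m\ge24$ and every ordering $R_1,R_2,R_3$ of these rules, some Brownian problem with $m$ levels has*

$$V_{R_1}\ge1.05^{\lfloor m/24\rfloor}V_{R_2},\qquad V_{R_2}\ge1.05^{\lfloor m/24\rfloor}V_{R_3}>0. \tag{13}$$

**Theorem 2:** *There is an absolute constant $\theta>1$ such that, for all $N\ge N_0$, all $m\ge7$ and every rule $R$, some Brownian problem with $m$ levels has*

$$V_R\ge\theta^{\lfloor m/7\rfloor}\min(V_{FAS},V_{MS})>0. \tag{14}$$

**Theorem 3:** *Let $R$ be quiet, and let $R'$ be a rule with $c\le1$ throughout. For every level chain and every $N\ge2$,*

$$V_R\le\Big(\frac{2N}{N-1}\Big)^{m-1}V_{R'}. \tag{15}$$

For $N\ge N_0$ and $m\ge7$, Theorems 2 and 3 together give

$$\theta^{\lfloor m/7\rfloor}\ \le\ \inf_R\ \sup\ \frac{V_R}{\min(V_{FAS},V_{RMS},V_{MS},V_{MR})}\ \le\ \Big(\frac{2N}{N-1}\Big)^{m-1}.$$

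The supremum is over $m$-level problems with a positive denominator. Statement (1) would make this minimax ratio at most 1.

**Proof of Theorem 1:** Put

$$d_1=\log\frac{4e}{4e-1}=0.0964\ldots,\qquad d_2=\log\frac54=0.2231\ldots$$

Assign the following scores to (FAS, RMS, MS):

$$\mathsf H^+:(d_1,0,0),\qquad \mathsf H^-:(d_1,d_1,0),\qquad \mathsf L^+:(0,d_2,d_2),\qquad \mathsf L^-:(0,0,d_2).$$

By Propositions 3 and 4 and Table 2, for large $N$ and each of these blocks, $\log(M_R/M_{R'})$ is within $0.003$ of the difference of the scores.

For every ordered pair of distinct rules, one block has score difference at least $d_1$, and $d_1-0.003>\log1.09$. Repeat that block $\lfloor m/7\rfloor$ times and fill the remaining levels with $\mathsf I$. Then (7) and Proposition 1 give (12).

For (b), use the following words.

| Decreasing order | Word | Consecutive score differences |
|---|---|---|
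| FAS, RMS, MS | $\mathsf H^+\mathsf H^-$ | $d_1,\ d_1$ |
| FAS, MS, RMS | $(\mathsf H^+)^3\mathsf L^-$ | $3d_1-d_2,\ d_2$ |
| RMS, FAS, MS | $\mathsf L^+(\mathsf H^-)^3$ | $d_2,\ 3d_1-d_2$ |
| RMS, MS, FAS | $\mathsf L^+\mathsf H^-$ | $d_1,\ d_2-d_1$ |
| MS, FAS, RMS | $\mathsf H^+\mathsf L^-$ | $d_2-d_1,\ d_1$ |
| MS, RMS, FAS | $\mathsf L^+\mathsf L^-$ | $d_2,\ d_2$ |

Each word has at most 24 levels and four blocks. Each consecutive logarithmic ratio is therefore at least $3d_1-d_2-0.012>\log1.05$. Repetition and filling give (13). **Q.E.D.**

**Proof of Theorem 2:** We claim that there is $\kappa>0$ such that, for all large $N$, every rule $R$ satisfies at least one of the following.

(i) For some $k\le5$ and some $p$, the word $\mathsf I^{k-1}\mathsf L(p)\mathsf I^{5-k}$ has $M_R\ge(1+\kappa)M_{FAS}$.

(ii) The block $\mathsf H^-$ has $M_R\ge(1+\kappa)M_{MS}$.

Suppose not. Then along a sequence $N\to\infty$ there are rules $R_N$ for which both fail with $\kappa=\kappa_N\to0$. Under FAS, $\lambda(p)\le2$. So the failure of (i), together with (8) and (9), yields

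$$\max_{k\le5}\ \sup_p\ \frac1N\mathbb E\big[(S-1)\big(c_k(S)-c_{FAS}(S)\big)\big]\to0, \tag{16}$$

where $S-1\sim\operatorname{Bin}(N-1,p)$. The integrand is nonnegative.

Given $1\le j\le N-1$, take $p=j/(N-1)$. Then $j$ is both the mean and a mode of $S-1$. By Markov's inequality, the $2j$ values $0,\dots,2j-1$ carry probability at least $1/2$. Hence $jP(S-1=j)\ge1/4$. Since $c_{FAS}\le1$, (16) implies $\max_{k\le5,\,S}c_k(S)/N\to0$.

Next take $k=1$ and $p=p^-$. By (16) and Table 2, $\mathbb E[(S-1)c_1(S)]/N\to0$. Since $N/S\to2$ in probability, (2) shows that $\operatorname{Var}(K_1\mid S)\to0$ in probability. Thus $P(K_1=2\mid S)\to1$ in probability, and

$$P^*(J_1=1)=\mathbb E\big[2(S/N)\,P(K_1=2\mid S)\big]\to1.$$

Proposition 4(b) now applies to $R_N$ with $\nu=0$. For $\mathsf H^-$ we obtain

$$\liminf\frac{M_{R_N}}{M_{MS}}\ge\frac{2-4\delta}{2-1/(2e)}>1.$$

This contradicts the failure of (ii), and proves the claim.

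Divide the first $7n$ levels into $n=\lfloor m/7\rfloor$ groups of seven, and apply the claim to the restriction of $R$ to each group. One of the two alternatives holds in at least $n/2$ groups. Place the corresponding words in those groups, and $\mathsf I$ at every other level. For $R'=FAS$ or $R'=MS$, equation (7) gives

$$V_R/V_{R'}\ge(1-N^{-15})(1+\kappa)^{n/2}.$$

For large $N$ this exceeds $\theta^n$, where $\theta=(1+\kappa)^{1/3}$. Proposition 1 completes the proof. **Q.E.D.**

**Proof of Theorem 3:** Put $C=2N/(N-1)$. By Proposition 2(b) and induction on $k$, we have $\Pi_k^R(F)\le C^k\,\Pi_k^{R'}(F)$ for all bounded $F\ge0$. Since $C\ge2$, Proposition 2(a) gives

$$(N-1)V_R\le2\sum_{k=1}^{m-1}\Pi^R_{k-1}(U_k)+\Pi^R_{m-1}(U_m)\le C^{m-1}\sum_{k=1}^m\Pi^{R'}_{k-1}(U_k)\le C^{m-1}(N-1)V_{R'}.$$

**Q.E.D.**

## 5 Example with Nearly Equal Level Probabilities

The words above have very small level probabilities, and all rules estimate them poorly. In contrast, Ma and Blom (2022) tune their example to $\gamma_k=1/10$. If the success probabilities equal $1/10$ in every state, then every rule has relative variance $(1+9/N)^m-1$, which is about $9m/N$ when $m\ll N$. We show that, with such tuning, one rule can attain this value while another has unbounded relative variance.

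**Theorem 4:** *Let $R,R'\in\{FAS,RMS,MS\}$ be distinct. For every sufficiently large $N$ there is a Brownian problem with $m=O(\log^2N)$ levels and $\max_k|\gamma_k-1/10|=O(N^{-4})$ such that, as $N\to\infty$,*

$$\frac{V_{R'}}{\gamma^2}=(9+o(1))\frac mN,\qquad\frac{V_R}{\gamma^2}\ge N. \tag{17}$$

**Proof of Theorem 4:** The proof of Theorem 1 supplies a word of length 7 with $M_R\ge1.09M_{R'}$ and $N^{-119}\le M_{R'}\le1$. Let $n=\lceil4\log N/\log1.09\rceil$. Let $\ell$ be the least integer with $10^{-\ell}\le M_{R'}^n/(20N^3)$. Set

$$m=\ell+7n,\qquad q=\frac{10^{-2m}}{NM_{R'}^n}.$$

Then $m=O(\log^2N)$ and $q\le10^{-m}N^{-4}$.

At level 1, a particle enters a state $\sigma$ with probability $q$. Otherwise it enters a state $g$ with conditional probability $1/10$. A particle in $g$ passes each later level with probability $1/10$ and remains in $g$. A particle in $\sigma$ survives surely up to level $\ell$, and then traverses $n$ copies of the word. Level $k$ is reached with probability $10^{-k}(1+O(N^{-4}))$, which gives the assertion on $\gamma_k$.

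Let $\Omega_0$ be the event that no particle enters $\sigma$. Under every rule,

$$\mathbb E[Z_m^2;\Omega_0]=(1-q)^N10^{-2m}(1+9/N)^m. \tag{18}$$

Write $Z_\ell=X+X'$, where $X$ and $X'$ are $Z_{\ell-1}/N$ times the numbers of survivors in $\sigma$ and in $g$. We have $\mathbb EX=q$ and $0\le X\le1$. Also $X=0$ on $\Omega_0$, and $P(\Omega_0^c)\le Nq$. By the Cauchy–Schwarz inequality,

$$q/N\le\mathbb EX^2\le q. \tag{19}$$

On $\{X'>0\}$ we have $Z_\ell^2\le Z_{\ell-1}\le NX'$. Given the outcome of level 1, the mean of $X'$ is at most $10^{1-\ell}$, because splitting preserves expected weights. Hence

$$\mathbb E[Z_\ell^2;\,X'>0,\ \Omega_0^c]\le N^2q\,10^{1-\ell}\le\frac{qM_{R'}^n}{2N}. \tag{20}$$

On $\{X'=0\}$, the remaining levels multiply the second moment by the $n$th power of the value of the word. Since $Z_m\le Z_\ell$, (19) and (20) give

$$\mathbb E_{R'}[Z_m^2;\Omega_0^c]\le2qM_{R'}^n=\frac{2\cdot10^{-2m}}N,\qquad \mathbb E_RZ_m^2\ge\frac{qM_R^n}{2N}\ge\frac{N^2\,10^{-2m}}2.$$

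The first bound and (18) give $V_{R'}/\gamma^2=(1+9/N)^m-1+O(1/N)$. As $m\to\infty$ and $m/N\to0$, this is the first part of (17). The second bound gives the second part. Finally, apply Proposition 1 with $\eta$ small enough. **Q.E.D.**

## 6 Conclusion

Fixed assignment minimizes the noise of one exchangeable splitting step, but this does not carry over to the variance of the reach probability estimate. For all sufficiently large $N$, the worst ratio between any two of FAS, RMS and MS is $e^{\Theta(m)}$ in both directions. No exchangeable rule based on $N$, the level and the number of survivors avoids an exponential loss.

The exact bases of the exponentials remain open, and we have not computed $N_0$ or $\theta$. Rules that inspect particle states or earlier survivor counts are not covered. In our examples the excess variance comes from rare runs, so the results concern variance and not the typical error.

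## Appendix A. Derivations

### Proof of Proposition 1

Include the past in the state, so that each state has a unique predecessor. Give each state $x\in E_{k-1}$ an additional *failure state* as a successor, so that $Q_k(x,\cdot)$ becomes a probability. Call the other states *live*. Fix $\rho>0$.

We construct times $t_k$ and, for every state $y$, a finite union $C_y$ of compact intervals and a compact set $G_y\subset\operatorname{int}C_y$. Start with $t_0=0$, $\Delta_0=1$, $C_o=[-1,1]$ and $G_o=\{0\}$.

Suppose level $k-1$ has been constructed. Choose $d>0$ smaller than the distance from $G_x$ to the complement of $C_x$, for all states $x$ of that level, including failure states. Choose $0<\Delta_k\le\Delta_{k-1}/2$ with

$$P\Big(\sup_{t\le2\Delta_k}|W_t|\ge d\Big)\le\rho,$$

and set $t_k=t_{k-1}+\Delta_k$.

For live $x$, cut $C_x$ into short cells. Divide each cell among the successors $y$ in the proportions $Q_k(x,y)$. As the cells shrink, the probability that $w+W_{\Delta_k}$ lies in the part assigned to $y$ tends to $Q_k(x,y)P(w+W_{\Delta_k}\in C_x)$, uniformly in $w$. Trim the ends of the pieces slightly to obtain disjoint sets $C_y\subset C_x$, and trim again to obtain $G_y$. We can thus arrange that

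$$\sum_y\big|P(w+W_{\Delta_k}\in G_y)-Q_k(x,y)\big|\le3\rho\qquad\text{for all }w\in G_x.$$

Note that $t_m<1$. Let $D_k$ be the union of the sets $\{t_j\}\times C_y$, over $j\ge k$ and live states $y$ of level $j$. These sets are compact and nested.

Consider a particle that starts at time $t_{k-1}$ and is in $G_y$ at time $t_k$. If $y$ is live, the particle hits $D_k$ exactly then. If $y$ is a failure state, the particle stays in $C_y$ until $t_m$ except with probability $\rho$, because $t_m-t_k\le2\Delta_{k+1}$ for $k<m$. In that case it never hits $D_k$, since all later live sets lie inside the live sets of level $k$.

Each mutation can therefore be coupled with that of the chain with error probability at most $4\rho$. Use the same copy numbers in both systems. The total error probability is at most $4Nm\rho$, which is below $\eta$ for small $\rho$. **Q.E.D.**

### Proof of Proposition 2

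Put

$$\mu_k(f)=\frac{Z_{k-1}}N\sum_{i\le S_k}f(\tilde\xi_k^i),\qquad\bar\mu_k(f)=\frac{Z_k}N\sum_{i\le N}f(\xi_k^i),\qquad\mu_0=\bar\mu_0.$$

The sequence $\bar\mu_0(h_0),\mu_1(h_1),\bar\mu_1(h_1),\dots,\mu_m(h_m)$ is a martingale from $\gamma$ to $Z_m$. By independence of the moves, the $k$th mutation increment has variance

$$\frac1N\mathbb E\big[Z_{k-1}\mu_k(h_k^2)-Z_{k-1}\mu_{k-1}(h_{k-1}^2)\big].$$

By (2), the $k$th splitting increment has variance $v_k/N$, where

$$v_k=\mathbb E\big[c_k\big(Z_k\mu_k(h_k^2)-\mu_k(h_k)^2\big)\big]\ge0.$$

Adding these variances and shifting the index gives

$$NV=\sum_{k=1}^m\mathbb E\big[(Z_{k-1}-Z_k)\mu_k(h_k^2)\big]+(\mathbb EZ_m^2-\gamma^2)+\sum_{k=1}^{m-1}v_k.$$

The $k$th term of the first sum is $N^{-2}\mathbb E[Z_{k-1}^2(N-S_k)\sum_ih_k^2(\tilde\xi_k^i)]$. It counts ordered pairs of one surviving and one failed particle, and so equals $\Pi_{k-1}(U_k)$. This proves (6). For a quiet rule, $c_kZ_k\le(1-s_k)Z_{k-1}=Z_{k-1}-Z_k$, which gives the bound on $v_k$.

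For (b), equation (4) gives

$$\Pi_k(F)=\frac1{N^2}\mathbb E\Big[Z_{k-1}^2\Big(\big(1-\tfrac{c_k}N\big)\sum_{i\ne j}F(\tilde\xi_k^i,\tilde\xi_k^j)+\varphi_k\sum_iF(\tilde\xi_k^i,\tilde\xi_k^i)\Big)\Big].$$

If the two coefficients are replaced by $1$ and $1-s_k$, the same counting of pairs shows that the right side becomes $\Pi_{k-1}(\Lambda_kF)$. Both inequalities now follow from (5). **Q.E.D.**

### Proof of Proposition 3

Let $\Omega_1$ be the event that exactly one particle makes a spine move at each level. At level 1 this has probability $N\varepsilon(1-\varepsilon)^{N-1}$. If the spine survivor at level $k$ receives $K_1$ copies, the corresponding probability at level $k+1$ is

$$(s_kK_1)\,\frac{\varepsilon}{s_k}\,(1-\varepsilon)^{K_1-1}.$$

Thus the law of the IPS restricted to $\Omega_1$ has density $N\varepsilon^b\zeta/Z_{b-1}$ with respect to $P^*$, where $(1-\varepsilon)^{bN}\le\zeta\le1$. On $\Omega_1$ we have $Z_b=Z_{b-1}/N$. Therefore $\mathbb E[Z_b^2;\Omega_1]=\varepsilon^b\,\mathbb E^*[\zeta Z_b]$.

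Outside $\Omega_1$, a nonzero output requires at least $b+1$ spine moves among $bN$ mutations. This has probability at most $(bN\varepsilon)^{b+1}$. Since $\mathbb E^*Z_b\ge N^{-b}$, its relative contribution is at most $b^{b+1}N^{2b+1}\varepsilon\le7^8/N$. **Q.E.D.**

### Proof of Proposition 4

Condition on the survivors at one level. Let $I$ be a set of untagged survivors, and put $K_I=\sum_{i\in I}K_i$. By (4),

$$\mathbb E^*K_I=(1-c/N)\,|I|/s,\qquad\mathbb E^*[K_1-1]=\varphi/s. \tag{21}$$

Put $X=K_I/N-|I|/S$. By (2), $\mathbb EX^2=c|I|(S-|I|)/(NS^2)$. By exchangeability, $(S-|I|)\,\mathbb E[K_1X^2]=\mathbb E[(N-K_I)X^2]\le N\,\mathbb EX^2$. Hence

$$\mathbb E^*X^2=s\,\mathbb E[K_1X^2]\le c/N. \tag{22}$$

For (a), $S_2=1+J_1$ and $S_3=1$. So $N^2\mathbb E^*Z_3=\mathbb E^*[s_1(1+J_1)]=\mathbb E^*[s_1+\varphi_1]$, which is (9).

We prove (b) in three steps.

*Step 1: the last three levels.* We have $S_5=1+J_4$ and $S_7=1$. Also $S_6-1$ is the number of copies of the $J_4$ survivors in state $\omega$. By (21),

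$$N^3\mathbb E^*Z_7=\mathbb E^*[Z_4(1+J_4)]+N\,\mathbb E^*[Z_4J_4(1-c_5/N)],\qquad\mathbb E^*[Z_4J_4]=\mathbb E^*[Z_3\varphi_4].$$

Put $Y=NZ_3(1-s_4)$. By (5) and the hypothesis on $c_5$,

$$N^3\mathbb E^*Z_7\ge(1-o(1))\,\mathbb E^*[Y\max(1,2s_4)]. \tag{23}$$

For quiet rules, (5) and $Z_4\le Z_2$ also give

$$N^3\mathbb E^*Z_7\le\mathbb E^*Z_2+(1+1/N)\,\mathbb E^*[2Y-Y(1-s_4)]. \tag{24}$$

*Step 2: the first four levels.* Let $A_N$ be the number of survivors in state $\alpha$ at level 2. Given the first splitting step, $A_N\sim\operatorname{Bin}(N-1-J_1,1/N)$. So $(J_1,A_N)$ converges in law to $(J,A)$, where $A\sim\operatorname{Poisson}(1)$ is independent of $J$.

Condition on $(J_1,A_N)=(j,a)$, where $P(J=j)>0$ and $a\ge1$. The following limits are in conditional probability. We have $s_1\to1/2$ and $S_2=1+j+a$. By (22), after splitting at level 2 the fractions of particles in $\beta$ and $\alpha$ tend to $j/S_2$ and $a/S_2$.

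By the law of large numbers, $s_3\to(j+\delta a)/S_2$, and the share of $\beta$ among the survivors at level 3 tends to $j/(j+\delta a)$. Applying (22) at level 3, we obtain

$$NZ_3=s_1S_2s_3\to\frac{j+\delta a}2,\qquad s_4\to\frac j{j+\delta a},\qquad Y\to\frac{\delta a}2.$$

Observe that $\max\big(1,\,2j/(j+\delta a)\big)\ge2-1_{\{j=0\}}-2\delta a$. Since $\mathbb EA=1$ and $\mathbb EA^2=2$, Fatou's lemma gives

$$\liminf\mathbb E^*[Y\max(1,2s_4)]\ge\frac\delta2(2-\nu-4\delta),\qquad\liminf\mathbb E^*[Y(1-s_4)]\ge\frac{\delta\nu}2. \tag{25}$$

The first inequality and (23) prove (10).

*Step 3: the mean of $Y$ for quiet rules.* Let $n_k$ be the number of particles in $\alpha$ after splitting at level $k$. The particles that fail at level 4 are the $n_3$ particles in $\alpha$ and the $J_3$ twins. Thus $Y=Z_3(n_3+J_3)$. Using (21) twice,

$$\mathbb E^*[Z_3n_3]\le\delta\,\mathbb E^*[Z_2n_2]\le\delta\,\mathbb E^*[Z_1A_N]\le\delta\,\mathbb E^*Z_1\to\delta/2.$$

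Quiet rules have $\varphi\le1$. Hence

$$\mathbb E^*[Z_3J_3]=\mathbb E^*[Z_2\varphi_3]\le\mathbb E^*Z_2=\frac1N\mathbb E^*[s_1(1+J_1+A_N)]\le\frac3N.$$

So $\limsup\mathbb E^*Y\le\delta/2$ and $\mathbb E^*Z_2\to0$. Substituting these and the second inequality of (25) into (24) proves (11). **Q.E.D.**
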